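# On the Limits of Capacity-Dependent Multipliers in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian bound $LR$ for network revenue management uses multipliers that ignore the state of the network. Talluri [14] considered letting each multiplier depend on the remaining capacity of its own resource, but set the resulting bound aside because it does not decompose. We determine how much this bound can gain if it is computed exactly, assuming that requests are independent over time and that a product uses at most one unit of each resource. On every network the bound is at least half of the affine bound $AR$, and hence at least half of $LR$. This remains true if each multiplier may depend on the entire booking record of its resource. The factor 2 is best possible, and when all capacities are at least $k$ the worst-case factor is $1+\Theta(1/\sqrt k)$. These limits hold for products of any size and extend to customer choice with offer-set multipliers. The matching examples use products with many resources. In contrast, the gain can be unbounded if a multiplier may depend on the number of past requests for its resource, or on the capacities of the other resources in the product.

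**Key words.** revenue management, Lagrangian relaxation, state-dependent multipliers, bounds.

## 1 Introduction

In network revenue management a firm holds fixed stocks of several resources, such as flight legs or hotel nights. It answers a random stream of requests for bundles of them, one request at a time. The dynamic program for the optimal revenue $V^*$ has a state for every vector of remaining capacities, so one works with upper bounds instead. Talluri and van Ryzin [15] give the background.

Two standard bounds are the affine relaxation $AR$ of Adelman [1] and the Lagrangian relaxation $LR$ of Topaloglu [17]. In the latter, each resource takes its own decision on a request, and disagreement is priced by multipliers that depend on the resource, the product and the period.

Talluri [14] proposed strengthening both. For $LR$, his first step is to let each multiplier depend on the capacity left on its resource (equation (10) of [14]). We call the resulting bound $cLR$. Its dynamic program does not split by resource, so he replaces it by a separable approximation $sLR$, with $cLR\le sLR\le LR$. This leaves open how much is lost in the replacement.

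Separable bounds are now well understood. Kunnumkal and Talluri [9] proved that the strengthened affine bound $sAR$ of [14] equals $LR$. Tong and Topaloglu [16] and Vossen and Zhang [18] gave compact formulations. Adelman and Mersereau [2] and Brown and Zhang [5] compared separable relaxations of general weakly coupled programs. The result closest to ours is that of Kunnumkal and Talluri [10]: in the choice model, the piecewise-linear bound improves on the deterministic linear program by at most a factor of two.

These results do not apply to $cLR$, whose value function is not separable. To our knowledge, the only available estimates of $LR/cLR$ come from $cLR\ge V^*$. For example, the guarantee of Ma, Rusmevichientong, Sumida and Topaloglu [12] gives $LR/cLR\le L+1$, where $L$ is the largest number of resources in a product. Any such estimate must grow with $L$.

In this paper we remove the dependence on $L$. We also treat a tighter bound $bLR$, whose multipliers see the whole booking record of their resource. Our main result (Proposition 5) implies that on every network
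$$\tfrac12 AR\le bLR\le cLR\le LR\le AR .$$
Let $\Gamma(k)$ be the supremum of $LR/cLR$ over instances with all capacities at least $k$. We prove
$$\Gamma(1)=2,\qquad 1+\frac1{30\sqrt k}\le\Gamma(k)\le\frac{k}{(\sqrt{k+2}-1)^2}\quad(k\ge2).\tag{1}$$
The last expression is $1+2/\sqrt k+O(1/k)$. We also show that $cLR$ is #P-hard to compute, and that two other ways of enriching the multipliers escape the factor of two.

## 2 The optimal dynamic program

### 2.1 Notation and demand model

Resource $i$ has integer initial capacity $c_i\ge1$, and $k=\min_i c_i$. Product $j$ pays $f_j\ge0$ and needs one unit of each resource in a set. We write $i\in j$ for membership in this set and $a_j$ for its incidence vector. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $x^+=\max\{x,0\}$.

In period $t=1,\dots,\tau$ the request $J_t$ equals $j$ with probability $p_{j,t}$, independently across periods. A null product, with no revenue and no resources, represents the absence of a request. Every other product uses at least one resource. The capacity of resource $i$ at the start of period $t$ is $r_{i,t}$.

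### 2.2 Dynamic program

The optimal expected revenue is $V^*=V_1(c)$, where $V_{\tau+1}=0$ and
$$V_t(r)=\sum_j p_{j,t}\max_{z\in\{0,1\},\ za_j\le r}\{f_jz+V_{t+1}(r-za_j)\}.$$
When taking ratios we assume $V^*>0$.

## 3 Known bounds

### 3.1 Linear programming bounds

By [16, 18], the affine bound equals
$$\begin{aligned}AR(c)=\max\ &\sum_{j,t}p_{j,t}f_jq_{j,t}\\ \text{s.t. }\ &q_{j,t}+\sum_{s<t}\sum_{j'\ni i}p_{j',s}q_{j',s}\le c_i\quad\forall t,\ j,\ i\in j,\\ &0\le q_{j,t}\le1 .\end{aligned}\tag{2}$$
We use (2) to define $AR(c)$ for all real $c\ge0$. It is nondecreasing in $c$, and scaling $q$ gives $AR(\alpha c)\ge\alpha AR(c)$ for $0\le\alpha\le1$.

The deterministic linear program $DLP$ replaces the first set of constraints by $\sum_t\sum_{j\ni i}p_{j,t}q_{j,t}\le c_i$. It satisfies $AR\le DLP\le(L+1)V^*$ [1, 12]. The perfect-hindsight bound $PHLP$ is the expected value of the best fractional allocation chosen after all requests are known.

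### 3.2 The LR bound

A *relaxed policy*, on seeing $J_t=j$, takes two kinds of decision.

- It chooses $z_t\in\{0,1\}$ and earns $f_jz_t$. We call $z_t=1$ a *sale*.
- For each $i\in j$ it chooses $y_{i,t}\in\{0,1\}$ with $y_{i,t}\le r_{i,t}$. We call $y_{i,t}=1$ a *booking* on $i$.

We set $y_{i,t}=0$ for $i\notin J_t$. Only bookings use capacity: $r_{i,t+1}=r_{i,t}-y_{i,t}$. Decisions may be randomized and may depend on the whole past. The variable $z_t$ is the dummy-resource variable of [14, 17].

Given multipliers $\lambda$, let
$$V^\lambda=\max\ E\sum_t\Big[f_{J_t}z_t+\sum_{i\in J_t}\lambda_{i,J_t,t}\,(y_{i,t}-z_t)\Big],\tag{3}$$
where the maximum is over relaxed policies. Then $LR$ is the minimum of $V^\lambda$ over real constants $\lambda_{i,j,t}$.

## 4 State-dependent bounds

### 4.1 The cLR and bLR bounds

Define $cLR$ as the minimum of (3) when $\lambda_{i,j,t}$ may be any function of $r_{i,t}$. In this case (3) is solved by the recursion
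$$V^\lambda_t(r)=\sum_jp_{j,t}\Big\{\Big[f_j-\sum_{i\in j}\lambda_{i,j,t}(r_i)\Big]^++\max_{y_i\in\{0,1\},\,y_i\le r_i}\Big[\sum_{i\in j}\lambda_{i,j,t}(r_i)y_i+V^\lambda_{t+1}\Big(r-\sum_{i\in j}y_ie_i\Big)\Big]\Big\}.$$
This is equation (10) of [14], with the multipliers scaled by $p_{j,t}$. The positive part is what prevents decomposition.

The *booking record* $h_{i,t}$ is the list of pairs $(s,J_s)$ with $s<t$ and $y_{i,s}=1$. It determines $r_{i,t}$. Define $bLR$ as the minimum of (3) when $\lambda_{i,j,t}$ may be any function of $h_{i,t}$.

### 4.2 Policy interpretation

Let $\Lambda$ be a linear space of multipliers in which each $\lambda_{i,j,t}$ is a function of the history before period $t$. Call a relaxed policy *balanced* for $\Lambda$ if the multiplier terms in (3) have total expectation zero for every $\lambda\in\Lambda$.

**Proposition 1** *$\min_{\lambda\in\Lambda}V^\lambda$ equals the largest expected revenue of a policy that is balanced for $\Lambda$.*

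*Proof.* A relaxed policy is a mixture of finitely many deterministic ones. Both the expected revenue and the expected multiplier terms are linear in the mixing weights, and $\Lambda$ has finite dimension. So maximizing revenue over balanced policies is a finite linear program. It is feasible, since rejecting everything is balanced. Its dual is $\min_{\lambda\in\Lambda}V^\lambda$. *Q.E.D.*

For $bLR$, balance means that for all $t$, $j$, $i\in j$ and records $h$,
$$P(J_t=j,\ h_{i,t}=h,\ z_t=1)=P(J_t=j,\ h_{i,t}=h,\ y_{i,t}=1).\tag{4}$$
For $cLR$ the event $h_{i,t}=h$ is replaced by $r_{i,t}=r$, and for $LR$ it is dropped. Taking $r=0$ shows that a policy balanced for $cLR$ almost surely makes no sale involving an exhausted resource.

An ordinary policy is balanced for every $\Lambda$. If a policy is balanced for $LR$, then $q_{j,t}=P(z_t=1\mid J_t=j)$, taken as zero when $p_{j,t}=0$, is feasible in (2). Indeed, for $i\in j$,
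$$q_{j,t}\le P(r_{i,t}\ge1)\le E\,r_{i,t}=c_i-\sum_{s<t}\sum_{j'\ni i}p_{j',s}q_{j',s}.$$
Hence
$$V^*\le bLR\le cLR\le LR\le AR.\tag{5}$$

### 4.3 A case in which cLR is exact

**Proposition 2** *If products with more than one resource are requested only in period $\tau$, then $cLR=bLR=V^*$.*

*Proof.* Take a policy balanced for $cLR$. Construct an ordinary policy that simulates it. Before period $\tau$, accept a request when its single resource is booked. In period $\tau$, accept when $z_\tau=1$.

The two policies have the same capacities up to the start of period $\tau$. The last decision is feasible because no sale involves an exhausted resource. By balance, the expected revenues agree. *Q.E.D.*

This lets us make precise the intractability noted in [14].

**Proposition 3** *With data encoded in binary, computing $cLR$ exactly is #P-hard, even with unit capacities and $L=2$.*

*Proof.* Given positive integers $w_1,\dots,w_n$ and $F$, it is #P-hard to count the sets $S$ with $w(S):=\sum_{i\in S}w_i\le F$ (see [7]). Take resources $0,1,\dots,n$ of capacity one, with the following requests.

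- In period $i\le n$, resource $i$ is requested with probability $1/2$ at price $w_i$.
- In period $n+1$, resource $0$ is requested with probability one at price $F$.
- In period $n+2$, the pair $\{0,i\}$ is requested at price $nw_i$, with $i$ uniform on $\{1,\dots,n\}$.

Let $W=\sum_iw_i$. If the set $S$ is sold in the first $n$ periods, the best expected total revenue is $\max\{F+w(S),W\}$. It is therefore optimal to accept all of these early requests. By Proposition 2, $cLR=E\max\{F+w(S),W\}$ for a uniformly random set $S$.

Raising $F$ by one raises this value by $P(W-w(S)\le F)$, which is $2^{-n}$ times the required count. *Q.E.D.*

## 5 bLR vs. AR bound

By Proposition 1, we can bound $bLR$ from below by constructing a balanced policy. Ours tosses one coin at the start to choose between two modes.

In the *selling* mode it sells at the rates prescribed by (2), but skips some bookings, so that no resource ever runs out. In the *paying* mode it sells nothing and makes up the skipped bookings. The same coin serves all resources, which is why $L$ plays no role.

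The difficulty is that (4) requires a skipped booking to be made up in the same period and at the same record. The paying mode must therefore have enough probability at every record that the selling mode can reach.

### 5.1 One resource

Fix a resource with integer capacity $c\ge1$ and a real number $b\in[0,c]$. For the products $j$ that use it, let $x_{j,t}\ge0$ be given, with $x_t=\sum_jx_{j,t}\le1$. Put
$$\rho_1=c-b,\qquad\rho_{t+1}=\rho_t-x_t,$$
and assume $\rho_t\ge0$ for all $t\le\tau+1$.

For a record $h$ that leaves capacity $r$, define the skipping probability
$$\theta_t(h)=\begin{cases}1/\max\{1,\ r+1-\rho_{t+1}\},&r\ge2,\\ 1,&r\le1.\end{cases}\tag{6}$$

We next define weights $\pi_t(h)$ and $\sigma_t(h)$ for the selling and paying modes. At the empty record,
$$\pi_1=\frac{b+1}{b+2},\qquad\sigma_1=\frac1{b+2}.$$
Write $\theta=\theta_t(h)$. When $r\ge1$, let $h^j$ denote $h$ with $(t,j)$ appended. The recursion is
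$$\begin{aligned}\pi_{t+1}(h)&=\pi_t(h)-x_t(1-\theta)\pi_t(h),&\qquad\pi_{t+1}(h^j)&=x_{j,t}(1-\theta)\pi_t(h),\\ \sigma_{t+1}(h)&=\sigma_t(h)-x_t\theta\,\pi_t(h),&\sigma_{t+1}(h^j)&=x_{j,t}\theta\,\pi_t(h).\end{aligned}\tag{7}$$
Each record of period $t+1$ arises from exactly one record of period $t$, so (7) defines all the weights.

**Proposition 4** *The weights are nonnegative, and every record $h$ with remaining capacity $r$ satisfies*
$$\begin{cases}\pi_t(h)=0,&r=0,\\ \rho_t\,\pi_t(h)\le\sigma_t(h),&r=1,\\ \pi_t(h)\le(r+1-\rho_t)^+\,\sigma_t(h),&r\ge2.\end{cases}\tag{8}$$
*Consequently, for $t\le\tau$,*
$$\min\{1,\rho_t\}\,\theta_t(h)\,\pi_t(h)\le\sigma_t(h).\tag{9}$$

*Proof.* For nonnegative weights, (8) implies (9). This is immediate for $r\le1$. For $r\ge2$, the inequality $\rho_{t+1}\le\rho_t$ gives $\theta_t(h)(r+1-\rho_t)^+\le1$.

We prove nonnegativity and (8) by induction on $t$. At $t=1$, (8) is an equality if $c\ge2$, and it reads $(1-b)(1+b)\le1$ if $c=1$.

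Assume the claims at $t$. Nonnegativity at $t+1$ follows from (7) and (9), since $x_t\le\min\{1,\rho_t\}$. Fix $h$ and abbreviate $\pi=\pi_t(h)$, $\sigma=\sigma_t(h)$ and $x=x_t$.

*The extended records $h^j$.* If $r=1$, then $\theta=1$ and $\pi_{t+1}(h^j)=0$, as required. If $r\ge2$, then
$$\pi_{t+1}(h^j)=\frac{1-\theta}{\theta}\,\sigma_{t+1}(h^j)=(r-\rho_{t+1})^+\,\sigma_{t+1}(h^j).$$
For $r\ge3$ this is (8) at capacity $r-1$. For $r=2$ it gives (8) at capacity one, because $\rho(2-\rho)^+\le1$ for all $\rho\ge0$.

*The unchanged record $h$.* If $\pi=0$, then $\pi_{t+1}(h)=0$ and there is nothing to prove. If $r=1$, then $\pi_{t+1}(h)=\pi$ and
$$\sigma_{t+1}(h)=\sigma-x\pi\ge(\rho_t-x)\pi=\rho_{t+1}\pi_{t+1}(h).$$
Finally, let $r\ge2$ and $\pi>0$. By (8), $v=r+1-\rho_t$ is positive and $\sigma\ge\pi/v$. Put $u=v+x=r+1-\rho_{t+1}$, so that $\theta\le1/u$. Then
$$\begin{aligned}u\,\sigma_{t+1}(h)-\pi_{t+1}(h)&\ge\pi\Big[\frac uv-ux\theta-1+x(1-\theta)\Big]\\&=\pi x\Big[\frac1v+1-\theta(u+1)\Big]\ \ge\ \pi x\Big[\frac1v-\frac1u\Big]\ \ge0 .\end{aligned}$$
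This completes the induction. *Q.E.D.*

### 5.2 The network

**Proposition 5** *For every network and every real $b\in[0,k]$,*
$$bLR\ \ge\ \frac{b+1}{b+2}\,AR(c-b\mathbf 1).\tag{10}$$
*In particular $bLR\ge AR/2$, and if $k\ge2$ then*
$$bLR\ \ge\ \frac{(\sqrt{k+2}-1)^2}{k}\,AR.\tag{11}$$

*Proof.* Let $q$ be optimal in (2) for the capacities $c-b\mathbf 1$. Apply Section 5.1 to each resource $i$, with $x_{j,t}=p_{j,t}q_{j,t}$ for $j\ni i$. We suppress the index $i$ on $\rho,\theta,\pi$ and $\sigma$.

The constraints of (2) say that $q_{j,t}\le\min\{1,\rho_t\}$ for $j\ni i$. Since $\rho_1\ge0$ and $\sum_jp_{j,t}=1$, induction gives $x_t\le\rho_t$ and $\rho_{t+1}\ge0$. So the assumptions of Section 5.1 hold.

Choose the selling mode with probability $(b+1)/(b+2)$ and the paying mode otherwise. When $J_t=j$, use fresh independent coins as follows.

- *Selling mode.* Set $z_t=1$ with probability $q_{j,t}$. A resource $i\in j$ with record $h$ books with probability $q_{j,t}(1-\theta_t(h))$.
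- *Paying mode.* Set $z_t=0$. A resource $i\in j$ with record $h$ books with probability $q_{j,t}\theta_t(h)\pi_t(h)/\sigma_t(h)$.

By (9), the last expression is at most one. If its denominator vanishes, so does its numerator, and we take it to be zero. An exhausted resource never books, because there $\theta=1$ and $\pi=0$. Thus we have defined a relaxed policy.

The request $J_t$ is independent of the mode and of the current records. Comparing the transition probabilities with (7), we obtain by induction
$$P(\text{selling},\ h_{i,t}=h)=\pi_t(h),\qquad P(\text{paying},\ h_{i,t}=h)=\sigma_t(h).$$
The left side of (4) is therefore $p_{j,t}q_{j,t}\pi_t(h)$. The right side is
$$p_{j,t}q_{j,t}(1-\theta_t(h))\pi_t(h)+p_{j,t}q_{j,t}\theta_t(h)\pi_t(h),$$
which is the same. So the policy is balanced. Its expected revenue is $\frac{b+1}{b+2}\sum_{j,t}p_{j,t}f_jq_{j,t}$, and Proposition 1 gives (10).

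Taking $b=0$ gives $bLR\ge AR/2$. For (11), note that $c-b\mathbf 1\ge(1-b/k)c$, so $AR(c-b\mathbf 1)\ge(1-b/k)AR(c)$. Now take $b=\sqrt{k+2}-2$. *Q.E.D.*

Calibrating acceptance probabilities to a policy's own state distribution is a familiar device; see Alaei [3]. Here we use it to make one mode compensate exactly for the other.

### 5.3 Customer choice

Suppose instead that the firm offers a set $S$ of products in period $t$. The customer buys $j\in S$ with probability $P_{j,t}(S)$, independently of the past, and buys at most one product. Let $R_t(S)=\sum_jf_jP_{j,t}(S)$, with $P_{j,t}(S)=0$ for $j\notin S$. Write $S\ni i$ if some product in $S$ uses resource $i$. Such a set may be offered only when $r_{i,t}\ge1$.

A relaxed policy now selects an arbitrary set $S_0$ and earns $R_t(S_0)$. Each resource $i$ selects its own set $S_i$, subject only to its own capacity restriction, and books $j\ni i$ with probability $P_{j,t}(S_i)$. One random draw determines the purchase from every set, so resources that select the same set see the same purchase.

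The multiplier $\lambda_{i,S,t}$ prices $1\{S_i=S\}-1\{S_0=S\}$. Define $LR$, $cLR$ and $bLR$ as before, and let
$$AR(c)=\max\sum_{S,t}R_t(S)q_{S,t}\quad\text{s.t.}\quad\sum_{S\ni i}q_{S,t}+\sum_{s<t}\sum_Sq_{S,s}\sum_{j\ni i}P_{j,s}(S)\le c_i\quad\forall i,t,$$
where each $q_{\cdot,t}$ is a probability distribution. This is the reduced affine relaxation of [18]. Proposition 1 and (5) hold with the same proofs, taking $q_{\cdot,t}$ to be the law of $S_0$.

**Proposition 6** *The conclusions of Proposition 5 hold in this model, for arbitrary choice probabilities.*

*Proof.* Take $q$ optimal for $c-b\mathbf 1$. For resource $i$ put $x_{j,t}=\sum_Sq_{S,t}P_{j,t}(S)$ for $j\ni i$. Then
$$x_t\le\sum_{S\ni i}q_{S,t}\le\min\{1,\rho_t\},$$
so Section 5.1 applies. Choose the mode as before.

In the selling mode, draw $S_0$ from $q_{\cdot,t}$. Resource $i$ copies $S_0$, except that when $S_0\ni i$ it selects $\emptyset$ with probability $\theta_t(h)$.

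In the paying mode, set $S_0=\emptyset$. Resource $i$ selects each $S\ni i$ with probability $q_{S,t}\theta_t(h)\pi_t(h)/\sigma_t(h)$, and selects $\emptyset$ otherwise. These probabilities are valid by (9). In neither mode does an exhausted resource select a set that uses it.

The record probabilities again follow (7). For every nonempty $S$, both $P(h_{i,t}=h,S_i=S)$ and $P(h_{i,t}=h,S_0=S)$ equal $q_{S,t}\pi_t(h)$. The two probabilities then agree for $S=\emptyset$ as well. So the policy is balanced, and its revenue gives (10). The other conclusions follow as before. *Q.E.D.*

We now return to the model of Section 2.

## 6 cLR vs. LR bound

In this section we show that the limits in Proposition 5 are already met by the ratio $LR/cLR$. The constant 2 is exact, and so is the order $1/\sqrt k$.

### 6.1 The factor of two

**Proposition 7** *There are instances with unit capacities on which $LR/cLR$ is arbitrarily close to 2.*

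*Proof.* Take $m$ resources and let $\epsilon=m^{-1/3}$. In period $i\le m$, resource $i$ is requested with probability $\epsilon$ at price $1/(\epsilon m)$. In period $m+1$, the bundle of all resources is requested with probability one at price 1.

Consider the relaxed policy that sells and books all the early requests. In the last period it books every available resource and sells with probability $1-\epsilon$. It is balanced for $LR$, so $LR\ge2-\epsilon$.

The total price $X$ of the early requests has mean one and variance at most $1/(\epsilon m)=\epsilon^2$. An ordinary policy earns at most $\max\{X,1\}$. By Proposition 2,
$$cLR=V^*\le1+E|X-1|\le1+\epsilon .$$
Let $m\to\infty$. *Q.E.D.*

### 6.2 Large capacities

We use a family of instances $G(n,\tau,k)$, similar in spirit to the affine-plane instances of Ma, MacRury and Zhang [11]. The resources are the vectors $i\in\{1,\dots,n\}^\tau$, each with capacity $k$. Let $A_1,\dots,A_\tau$ be independent and uniform on $\{1,\dots,n\}$. The request in period $t$ is for the bundle $\{i:i_t=A_t\}$ at price 1.

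Suppose every resource books whenever it can. All resources requested in period $t$ then have the same probability of booking. Selling with that probability gives a policy balanced for $LR$. A resource is requested with probability $1/n$ in each period, so
$$LR\ge n\,E\min\{N,k\},\qquad N\sim\mathrm{Binomial}(\tau,1/n).\tag{12}$$

**Proposition 8** *For every $k\ge2$, the instance $G(2,2k,k)$ satisfies*
$$LR\ge2k-\sqrt{k/\pi},\qquad cLR\le2k-(1-1/e)\sqrt k .$$
*Hence $LR/cLR\ge1+1/(30\sqrt k)$.*

*Proof.* By (12) and the formula for the mean deviation of a binomial variable,
$$LR\ge2k-E|N-k|=2k-k\binom{2k}{k}4^{-k}\ge2k-\sqrt{k/\pi}.$$

Now take any policy balanced for $cLR$, and let $\eta_t=P(z_t=0)$. Its expected revenue is $2k-\sum_t\eta_t$.

Choose a resource $I$ uniformly and independently of everything else. Put
$$\xi_t=1\{I_t=A_t\},\qquad N_t=\sum_{s<t}\xi_s,\qquad D_t=k-r_{I,t}.$$
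Then $D_t\le\min\{N_t,k\}$. We need two independence facts.

(a) The variable $\xi_t$ is a fair bit independent of $D_t$, since $A_t$ is independent of $I$ and of the past.

(b) The sequence $(\xi_t)$ consists of independent fair bits and is independent of the sequence $(z_t)$. This is because $I$ is still uniform given all requests and all coins of the policy.

For $0<\gamma<1$ define
$$\varphi_t(d)=(1-\gamma)^{t-1}\Big(\frac{1+\gamma}{1-\gamma}\Big)^d,\qquad\Phi_t=E\varphi_t(D_t).$$
The function $\varphi_t$ is increasing, and $E\varphi_t(N_t)=1$. We have
$$\begin{aligned}\Phi_{t+1}&=(1-\gamma)\Phi_t+2\gamma E[\varphi_t(D_t)\xi_ty_{I,t}]\\&=(1-\gamma)\Phi_t+2\gamma E[\varphi_t(D_t)\xi_tz_t]&&\text{by balance}\\&=\Phi_t-2\gamma E[\varphi_t(D_t)\xi_t(1-z_t)]&&\text{by (a)}\\&\ge\Phi_t-2\gamma E[\varphi_t(N_t)\xi_t(1-z_t)]&&\text{as }D_t\le N_t\\&=\Phi_t-\gamma\eta_t&&\text{by (b).}\end{aligned}$$
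Also $\Phi_1=1$, and $D_{2k+1}\le k$ gives $\Phi_{2k+1}\le(1-\gamma^2)^k$. With $\gamma=1/\sqrt k$ we conclude that
$$\sum_t\eta_t\ge\frac{1-(1-\gamma^2)^k}{\gamma}\ge(1-1/e)\sqrt k .$$
Proposition 1 gives the bound on $cLR$. The ratio follows from $cLR\le2k$ and $1-1/e-1/\sqrt\pi>1/15$. *Q.E.D.*

Propositions 5, 7 and 8 together prove (1).

## 7 cLR vs. sample-path bounds

The other proposal of [14] is to let the multipliers depend on the sample path of requests. We now compare the two kinds of information.

### 7.1 The fractional dynamic program

Let $FDP$ be the optimal expected revenue when any fraction $x_t\in[0,1]$ of a request may be accepted. The fraction depends only on $J_1,\dots,J_t$, and capacities must be respected on every path. This is the usual multistage linear relaxation (see, for example, [6]), and $V^*\le FDP\le PHLP$.

**Proposition 9** *$FDP\le cLR$. In particular, if the requests are deterministic, then $cLR=DLP$.*

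*Proof.* We apply systematic sampling [13], with one random shift for the whole network. Take an optimal fractional policy, and let $g_{i,t}\ge0$ be its remaining capacities. Draw $U$ uniformly from $[0,1)$ and set
$$r_{i,t}=\lfloor g_{i,t}+U\rfloor,\qquad y_{i,t}=r_{i,t}-r_{i,t+1},\qquad z_t=1\{U\ge1-x_t\}.$$
This is a relaxed policy with expected revenue $FDP$.

Condition on the requests and fix $i\in J_t$. Write $g_{i,t}=\ell+\delta$, with $\ell$ an integer and $0\le\delta<1$. Then $r_{i,t}=\ell+1$ if $U\ge1-\delta$, and $r_{i,t}=\ell$ otherwise.

A booking at capacity $\ell+1$ occurs when $1-\delta\le U<1-\delta+x_t$. A sale at that capacity occurs when $U\ge\max\{1-\delta,1-x_t\}$. Both events have probability $\min\{\delta,x_t\}$. Bookings and sales each have total probability $x_t$, so they also agree at capacity $\ell$. The policy is therefore balanced for $cLR$.

With deterministic requests $FDP=DLP$, which gives the second claim. *Q.E.D.*

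As an application, take the standard projective-plane example [8]. Let $L-1$ be a prime power. The resources are the points of a projective plane of order $L-1$, each with capacity one, and each line is requested once at price 1. Any two lines meet, so $V^*=1$, while $cLR=DLP=L-1+1/L$.

With unit capacities the balance conditions for $cLR$ and $bLR$ coincide. So for these $L$, all the bounds from $bLR$ up to $DLP$ have a worst-case ratio to $V^*$ between $L-1+1/L$ and $L+1$.

### 7.2 Multipliers that see more

A booking record omits the requests that a resource turned away, and it omits the state of the other resources. Proposition 5 fails if the multipliers are given either kind of information.

**Proposition 10** *Let $n\ge2$ and $k\ge1$. On $G(n,nk,k)$ we have $V^*=PHLP=k$ and $bLR\ge nk/4$. On the same instance:*

*(i) If $\lambda_{i,j,t}$ may be any function of the number of earlier requests that involved $i$, then $\min_\lambda V^\lambda=k$.*

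*(ii) If $k=1$ and $\lambda_{i,j,t}$ may be any function of the form $\sum_{l\in j}\mu_{i,l,j,t}(r_{l,t})$, then $\min_\lambda V^\lambda\le2$.*

*Proof.* The resource $A=(A_1,\dots,A_\tau)$ belongs to every request, and any $k$ requests can be accepted together. Hence $V^*=PHLP=k$.

In (12), $N$ has mean $k$ and variance at most $k$. So $E\min\{N,k\}=k-\frac12E|N-k|\ge k/2$. Proposition 5 and (5) give $bLR\ge LR/2\ge nk/4$.

(i) Take a balanced policy. The event that $i$ is requested in period $t$ after $t-1$ earlier requests is $\{A_s=i_s\text{ for all }s\le t\}$. Balance on this event, together with the independence of later requests, gives
$$E[z_t\mid A=i]=E[y_{i,t}\mid A=i].$$
Summed over $t$, the right side is at most $k$. Averaging over $i$ shows that the expected revenue is at most $k$. Proposition 1 and $V^*=k$ give the claim.

(ii) Take a balanced policy. For $i,l\in j$,
$$P(J_t=j,\,r_{l,t}=0,\,y_{i,t}=1)=P(J_t=j,\,r_{l,t}=0,\,z_t=1)=P(J_t=j,\,r_{l,t}=0,\,y_{l,t}=1)=0.$$
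So a booking occurs only when every resource in the request is available. Let $\beta_t$ be the fraction of the resources of $J_t$ that are booked in period $t$. Balance gives $E\beta_t=Ez_t$.

Fix $u\in(0,1)$. Condition on the history through the first period $t$ with $\beta_t>u$, if there is one. Let $C$ be the set of resources booked in that period, and let $C_s$ be its projection on coordinate $s$. Since $\beta_tn^{\tau-1}=|C|\le n^{t-1}\prod_{s>t}|C_s|$,
$$u<\prod_{s>t}\frac{|C_s|}{n}\le\exp\Big(-\sum_{s>t}\Big(1-\frac{|C_s|}{n}\Big)\Big).$$
A booking in period $s>t$ requires $A_s\notin C_s$, which has conditional probability $1-|C_s|/n$. The expected number of later periods with a booking is thus at most $\ln(1/u)$. It follows that
$$\sum_tEz_t=\int_0^1E\,\#\{t:\beta_t>u\}\,du\le\int_0^1\big(1+\ln(1/u)\big)\,du=2 .$$
Proposition 1 completes the proof. *Q.E.D.*

Multipliers that depend on an exogenous history, as in (i), were studied by Brown and Zhang [4] for dynamic programs with shared signals.

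## 8 Some further comments

The bound that [14] sets aside is #P-hard to compute, yet the compact program (2) is always within a factor of two of it, and within $1+O(1/\sqrt k)$ when capacities are large. Both estimates are sharp, the second up to its constant. Letting the multipliers see complete booking records does not change these conclusions. Our results concern the values of the bounds, and we make no claim about the bid prices derived from them.

Several questions remain.

- We do not know the exact value of $\Gamma(k)$ for any $k\ge2$.
- The products in Proposition 8 use a number of resources exponential in $k$. We do not know whether the order $1/\sqrt k$ can be attained with $L$ fixed.
- Request counts do not depend on the decisions. For fixed multipliers of the kind in Proposition 10(i), the booking decisions in (3) therefore still decompose by resource. It would be useful to know how much such multipliers gain on airline and hotel networks.
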